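\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tv}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\PCA}{\mathsf{PCA}}
\newcommand{\ADD}{\mathsf{ADD}}
\newcommand{\ELL}{\mathsf{ELL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Auto-Encoders Can Only Partly Circumvent the Hardness of Random Smoothing for $\ell_\infty$ Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far dimensionality reduction can circumvent the hardness of random smoothing against $\ell_p$ attacks when $p>2$. \citet{blum} proved that additive noise must be as large as for the $\ell_2$ ball enclosing the attacks, and left open whether PCA or an auto-encoder can help. We let the images range over any symmetric convex class in $\R^d$, allow \emph{any} randomized encoder, and measure the squared error that remains after decoding. No encoder improves on PCA by more than a factor $O(d^{(2p-2)/(3p-2)})$. For $\ell_\infty$ attacks of radius $\epsilon$, score gap $\delta$ and pixels in $[0,255]$, the factor is also $O(1+255\delta/\epsilon)$. For $\ell_\infty$ attacks, no encoder improves on denoised Gaussian smoothing with tuned pixel variances by more than $O(d^{1/3}\log d)$. A thresholding encoder attains all three factors, the last up to the logarithm. It also beats every scheme, linear or not, that certifies an enclosing ellipsoid. Consequently, the worst-case price of reducing $\ell_\infty$ certification to $\ell_2$ certification on such a class is $\widetilde\Theta(d^{1/3})$.
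\end{abstract}

\section{Introduction}

Random smoothing turns any base classifier into a certifiably robust one by taking a vote over noisy copies of the input \citep{lecuyer,cohen}. It works well against $\ell_2$ attacks and poorly against $\ell_\infty$ attacks. \citet{blum} gave a reason. Suppose that additive noise $\eta\in\R^d$ certifies the $\ell_p$ ball of radius $\epsilon$ at score gap $\delta\le1/2$ for all base classifiers. Then
\begin{equation}\label{eq:blum}
\E\|\eta\|_2^2=\Omega\big(d^{2-2/p}\epsilon^2/\delta^2\big).
\end{equation}
Gaussian noise for the enclosing $\ell_2$ ball matches this bound, so nothing is lost by passing to $\ell_2$.

\medskip
\noindent\textbf{Open problems on dimensionality reduction.}
The bound \eqref{eq:blum} takes no account of the structure of images. \citet[Section 5]{blum} therefore proposed to combine smoothing with principal component analysis (PCA) or an auto-encoder. The proposal raises two questions. How much can a nonlinear encoder gain over a linear one? And is it still harmless to pass to $\ell_2$ once an encoder is present?

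Some assumption on the images is needed. If they form a finite well-separated set, rounding to the nearest image is robust and has no error. We assume only that they form a symmetric convex set. This covers bounded pixels, bounded total variation, Sobolev and Besov smoothness, $\ell_1$ constraints in any dictionary, and intersections of these.

\medskip
\noindent\textbf{Preliminaries.}
Fix $p\in(2,\infty]$, $\epsilon>0$ and $\delta\in(0,1/2]$, and let $\sigma=\epsilon/\delta$. An \emph{image class} is a compact convex set $K\subset\R^d$ with more than one point that is symmetric about a center. We take the center to be $0$. We write $B_p$ for the unit $\ell_p$ ball and $c,C$ for positive absolute constants.

\begin{definition}[smoothing scheme]
A \emph{scheme} assigns to each $x\in\R^d$ a distribution $\cD_x$ over codes, and has a decoder that maps codes to $\R^d$. Let $Y_x$ be the decoding of a sample from $\cD_x$. The \emph{noise magnitude} of the scheme on $K$ is $\sup_{x\in K}\E\|Y_x-x\|_2^2$. The scheme is \emph{stable} for a set $\mathcal A$ if $\tv(\cD_x,\cD_{x+v})\le\delta$ for all $x\in K$ and $v\in\mathcal A$. By default $\mathcal A=\epsilon B_p$.
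\end{definition}

The base classifier reads the code. Stability is necessary for certifying $\mathcal A$ at score gap $\delta$ for all base classifiers, and it is sufficient at score gap $2\delta$. These are Lemmas 1.1 and A.1 of \citet{blum}, whose proofs use only the pair $\cD_x,\cD_{x+v}$. When $Y_x=x+\eta$, the noise magnitude is the quantity in \eqref{eq:blum}.

We compare the infimum of the noise magnitude over four families of stable schemes.
\begin{itemize}
\item $\OPT(K)$: all schemes, including every auto-encoder with latent noise.
\item $\PCA(K)$: the code is $Tx+\eta$, for any matrix $T$ and any noise $\eta$ whose law does not depend on $x$, and the decoder is affine. This is PCA in a broad sense.
\item $\ADD(K)$: the same codes, with an arbitrary decoder.
\item $\ELL(K)$: all schemes that are stable for some centered, possibly degenerate, ellipsoid containing $\epsilon B_p$.
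\end{itemize}
Thus $\OPT\le\ADD\le\PCA$ and $\OPT\le\ELL$.

\subsection{Our results}

Let $\beta=(2p-2)/(3p-2)$, so that $\beta=2/3$ when $p=\infty$.

\paragraph{Lower bound relative to PCA.}
Our first result transfers hardness from linear schemes to all schemes.

\begin{theorem}\label{thm:pca}
For every $p>2$ and every image class $K$, writing $M=\PCA(K)/\sigma^2$,
\[
\OPT(K)\ge c\,\sigma^2\min\{M,M^\beta\}
\qquad\text{and}\qquad
\OPT(K)\ge\frac{c\,\PCA(K)}{\min\{d^\beta,\ 1+\diam_p(K)/\sigma\}},
\]
where $\diam_p$ is the $\ell_p$ diameter.
\end{theorem}

The first bound does not involve $d$. So if some auto-encoder achieves a dimension-free noise magnitude on a family of classes, a linear scheme does too. By the second bound, for $p=\infty$ and pixels in $[0,255]$, auto-encoders gain at most $O(1+255\delta/\epsilon)$ at every resolution.

\paragraph{Lower bound relative to Gaussian smoothing.}
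A base classifier can denoise its input, so it is natural to give ordinary smoothing a nonlinear decoder. For $\ell_\infty$ this halves the exponent.

\begin{theorem}[hardness for all encoders]\label{thm:gauss}
Let $p=\infty$. For every image class $K$ there is a scheme with code $x+\eta$, where $\eta$ is Gaussian with independent coordinates, that is stable for an ellipsoid containing $\epsilon B_\infty$ and has noise magnitude at most $Cd^{1/3}\ln(4d)\,\OPT(K)$. In particular,
\[
\OPT(K)\ge\frac{c\,\max\{\ADD(K),\ELL(K)\}}{d^{1/3}\ln(4d)}.
\]
\end{theorem}

The variances must depend on $K$. If $K$ is a segment of length $\sigma\sqrt d$ along one pixel, then $\OPT(K)=O(\sigma^2)$, while stable isotropic Gaussian noise leaves error $\Omega(\sigma^2d)$ under any decoder. So the theorem cannot be obtained by replacing the cube of attacks with the round ball around it.

\paragraph{Tightness.}
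One encoder shows that none of these exponents can be improved.

\begin{theorem}\label{thm:tight}
Let $p>2$.
\begin{enumerate}
\item[(a)] Every $\ell_1$ ball $K$ with radius in $[\sigma,\sigma d^{1-1/p}]$ has $\OPT(K)\le C\sigma^2(\PCA(K)/\sigma^2)^\beta$. At the largest radius, $\PCA(K)\ge c\,d^\beta\,\OPT(K)$.
\item[(b)] Some $\ell_1$ ball $K$ has $\min\{\ADD(K),\ELL(K)\}\ge c\,d^{(p-2)/(3p-2)}\,\OPT(K)$. For $p=\infty$ the factor is $c\,d^{1/3}$.
\item[(c)] If $p=\infty$, $d$ is a power of two and $1\le s\le\sqrt d$, then some image class has $\diam_\infty(K)\le s\sigma$ and $\PCA(K)\ge c\,s\,\OPT(K)$.
\end{enumerate}
\end{theorem}

By (b), passing to an enclosing ellipsoid loses a polynomial factor for every $p>2$, even if the ellipsoid and a nonlinear encoder are both tailored to the class. Together with Theorem~\ref{thm:gauss}, this gives for $p=\infty$
\[
c\,d^{1/3}\ \le\ \sup_K\frac{\ELL(K)}{\OPT(K)}\ \le\ C\,d^{1/3}\ln(4d),
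\]
and the same bounds hold with $\ADD$ in place of $\ELL$.

\subsection{Technical overview}

\noindent\textbf{Cubes of attacks.}
If $K$ contains a parallelepiped whose edges are legal attacks, every scheme pays for each edge direction. Both lower bounds try to design a Gaussian scheme, and turn any failure of the design into such a cube.

\medskip
\noindent\textbf{Warm-up: linear decoders.}
To estimate $n$ linear features, we choose the pixel variances that minimize the posterior variance under a worst-case prior. The first-order optimality condition gives $n$ attacks that span a cube in $K$. So these features cost only $O(n)\cdot\OPT$. We then show that $K$ is close to a subspace of small dimension. Otherwise it would contain a large ball, and \eqref{eq:blum} holds on a ball in any subspace.

\medskip
\noindent\textbf{The exponent $1/3$.}
Take $\sigma=1$, ignore logarithms, and aim for squared error $R^2=t\cdot\OPT$. The noise lets us read each pixel to within $\sqrt d$. A $d$-dimensional cube shows that the remaining candidates have an $R$-net of size $e^{d/t}$. We can therefore detect all differences whose signal-to-noise ratio exceeds $d/t$. Suppose that every choice of variances misses some long difference in a new direction. Multiplicative weights then finds $t$ such differences whose squares sum to about $d$ in each pixel. Their signed sums, scaled by $t^{-3/2}$, are the edges of a cube in $K$. These edges have $\ell_\infty$ length $\sqrt{d/t^3}$, so they are legal attacks once $t\approx d^{1/3}$.

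\medskip
\noindent\textbf{Why encoders gain.}
An encoder can discard the faint pixels of the image in front of it, and then needs noise only for the few that remain. Additive noise and ellipsoids must divide their precision among the pixels before seeing the image.

\section{Related Works}

\noindent\textbf{Hardness of smoothing.}
The closest work is \citet{blum}. \citet{kumar} proved limits for particular families of noise, and \citet{sukenik} for Gaussian noise with input-dependent variance. \citet{yang} used cotype to treat arbitrary input-dependent schemes that must separate distant points throughout $\R^d$. Our bounds concern the best scheme for a given image class.

\medskip
\noindent\textbf{Dimensionality reduction and denoising.}
\citet{awasthi} improve the conversion from $\ell_2$ to $\ell_\infty$ certificates using low-rank projections. \citet{pfrommer} smooth after PCA and bound the volume of the certified region. \citet{zeng} smooth in the latent space of an orthogonal encoder, and \citet{salman} put a denoiser before the base classifier. These works give constructions and do not compare them with the best encoder.

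\medskip
\noindent\textbf{Privacy and statistics.}
Stability is $(0,\delta)$-differential privacy with attacks as the neighbor relation. \citet{ntz} analyze Gaussian noise followed by projection for linear queries, and \citet{nt} show that Gaussian noise is nearly optimal among unbiased private mean estimators. Our encoder is a smooth version of the thresholding used for private histograms \citep{korolova}. \citet{dlm} compare linear and nonlinear decoders when the noise is fixed. We use the cube method of \citet{assouad}, the first-order conditions of optimal design \citep{kiefer}, standard devices from the theory of widths \citep{pinkus}, and multiplicative weights \citep{ahk}. The decoder in Theorem~\ref{thm:gauss} is a polyhedral estimate in the sense of \citet{jn}.

\section{Analysis of Main Results}

Let $m_0=\lfloor1/(2\delta)\rfloor$ and rescale so that $m_0\epsilon=1$. Then $2\le\sigma\le4$. We use these units from now on, and write $r^2=\OPT(K)$.

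If $x,x'\in K$ and $\|x-x'\|_p\le1$, then $m_0$ steps along the segment give $\tv(\cD_x,\cD_{x'})\le1/2$ for any stable scheme. Integrate $(y-b)^2+(y-b')^2\ge(b-b')^2/2$ over the common part of the two distributions. This gives, for every $u\in\R^d$,
\begin{equation}\label{eq:two}
\E\ip{u}{Y_x-x}^2+\E\ip{u}{Y_{x'}-x'}^2\ge\tfrac14\ip{u}{x-x'}^2 .
\end{equation}
In particular $r>0$.

Let $\cW=\{w\ge0:\|w\|_{p/(p-2)}\le1\}$ and $\|v\|_w^2=\sum_iw_iv_i^2$. By duality, $\max_{w\in\cW}\|v\|_w=\|v\|_p$. For strictly positive $w\in\cW$, let $\eta_w$ have independent coordinates $\mathcal N(0,4/w_i)$. A shift by $v$ changes its law by at most $\|v\|_w/\sqrt{8\pi}$ in total variation. Since $\epsilon\le4\delta$, the code $x+\eta_w$ is stable for the ellipsoid $\{\|v\|_w\le\epsilon\}$, which contains $\epsilon B_p$.

We write $\|V\|_*$ for the sum of the singular values of $V$.

\begin{lemma}[cubes]\label{lem:cube}
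Let $V$ have columns $v_1,\dots,v_m$ with $\|v_j\|_p\le1/2$. Suppose that $V\theta\in K$ for at least $3/4$ of all $\theta\in\{\pm1\}^m$. If $u_1,\dots,u_m$ are the columns of a matrix of operator norm at most $1$, then $r^2\ge\frac14\sum_j\ip{u_j}{v_j}^2$. In particular, $\|V\|_*^2\le4mr^2$.
\end{lemma}
\begin{proof}
For each $j$, at least $2^{m-2}$ of the $2^{m-1}$ edges in direction $j$ have both endpoints in $K$. Apply \eqref{eq:two} with $u=u_j$ to each of them, and sum over these edges and over $j$. The right sides total at least $2^{m-2}\sum_j\ip{u_j}{v_j}^2$. Since $\sum_j\ip{u_j}{y}^2\le\|y\|_2^2$, the left sides total at most $2^m$ times the noise magnitude. For the last claim, take the $u_j$ from the polar decomposition of $V$, so that $\sum_j\ip{u_j}{v_j}=\|V\|_*$, and apply Cauchy--Schwarz.
\end{proof}

\subsection{Analysis of Theorem \ref{thm:pca}}

We first show that a few linear features can always be estimated by a linear scheme.

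\begin{lemma}\label{lem:lowrank}
Let $P$ be an orthogonal projection of rank at most $n$, where $n\ge1$. There are a positive $w\in\cW$ and a matrix $T=PT$ such that $\E\|T(x+\eta_w)-Px\|_2^2\le68nr^2$ for all $x\in K$.
\end{lemma}
\begin{proof}
For $\Sigma$ in the compact convex set $\operatorname{conv}\{xx^\top:x\in K\}$, define
\[
\Psi(T,w;\Sigma)=\tr\big((P-T)\Sigma(P-T)^\top\big)+\sum_i\|Te_i\|_2^2/w_i .
\]
The error at $x$ is at most $4\Psi(T,w;xx^\top)$, and replacing $T$ by $PT$ does not increase $\Psi$. The function $\Psi$ is jointly convex in $(T,w)$ and affine in $\Sigma$. By the minimax theorem, it suffices to show that $\inf_{T,w}\Psi\le16nr^2$ for each fixed $\Sigma$.

Put $W=\operatorname{diag}(w)$. Then $\Psi$ is the mean squared error of estimating $Px$ by $T(x+\zeta)$, where $x\sim\mathcal N(0,\Sigma)$ and $\zeta\sim\mathcal N(0,W^{-1})$ are independent. Its minimum over $T$ is $\tr(P\Gamma)$, where
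\[
\Gamma=\Sigma^{1/2}(I+\Sigma^{1/2}W\Sigma^{1/2})^{-1}\Sigma^{1/2}
\]
is the posterior covariance. This formula is smooth on all of $\cW$, and it gives $\Gamma W\Gamma\preceq\Gamma\preceq\Sigma$. Let $w\in\cW$ minimize $\tr(P\Gamma)$, with value $\phi$. We may assume $\phi>0$. The derivative of $\Gamma$ in the direction $W'-W$ is $-\Gamma(W'-W)\Gamma$. Hence, for every $w'\in\cW$,
\begin{equation}\label{eq:first}
\tr(P\Gamma W'\Gamma)\le\tr(P\Gamma W\Gamma)\le\phi .
\end{equation}

Let $(u_j)$ be an orthonormal basis of the range of $P$ that diagonalizes $P\Gamma P$. Its eigenvalues $\gamma_j$ sum to $\phi$. Set $v_j=\Gamma u_j/(2\sqrt\phi)$. The left side of \eqref{eq:first} is $\sum_j\|\Gamma u_j\|_{w'}^2$, so $\|v_j\|_p\le1/2$.

For any signs $\theta_j$ we have $\|\Gamma^{1/2}\sum_j\theta_ju_j\|_2^2=\phi$, and so $\sum_j\theta_jv_j\in\Gamma^{1/2}B_2$. This ellipsoid lies in $K$, because $y^\top\Gamma y\le y^\top\Sigma y\le\max_{x\in K}\ip{x}{y}^2$ for all $y$. Lemma~\ref{lem:cube} now gives
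\[
r^2\ge\frac1{16\phi}\sum_j\gamma_j^2\ge\frac{\phi}{16n}.\qedhere
\]
\end{proof}

The next lemma extends \eqref{eq:blum} to arbitrary schemes and arbitrary subspaces.

\begin{lemma}\label{lem:ball}
If $K$ contains a centered Euclidean ball of radius $\rho$ in a subspace of dimension $2t$, then $r^2\ge\min\{t^{2-2/p}/16,\ \rho^2/4\}$.
\end{lemma}
\begin{proof}
Let $F$ be a subspace of dimension at least $t$. An extreme point $z$ of $F\cap B_\infty$ has at least $t$ coordinates equal to $\pm1$, and it satisfies $\|z\|_p\le\|z\|_2^{2/p}$. Hence $\|z\|_2/\|z\|_p\ge t^{1/2-1/p}$. By passing repeatedly to orthogonal complements, we find $t$ orthogonal vectors with this property in the given subspace. Scale them to Euclidean length $\min\{t^{1/2-1/p}/2,\ \rho/\sqrt t\}$, and apply Lemma~\ref{lem:cube} with $u_j=v_j/\|v_j\|_2$.
\end{proof}

\begin{lemma}\label{lem:width}
Let $t$ be a positive integer with $t^{2-2/p}>16r^2$ or $4t\ge\diam_p(K)$. There is an orthogonal projection $P$ of rank less than $4t$ such that $\|(I-P)x\|_2^2\le32tr^2$ for all $x\in K$.
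\end{lemma}
\begin{proof}
We may assume that $K$ spans at least $4t$ dimensions. Choose $x_1,\dots,x_{4t}\in K$ spanning a parallelepiped of maximum volume, and let $X$ have these columns. Let $\alpha$ be the least distance from one $x_j$ to the span of the others, and let $P$ project onto that span. By maximality, $\|(I-P)x\|_2\le\alpha$ on $K$.

Suppose that $4t\ge\diam_p(K)$. Apply Lemma~\ref{lem:cube} with $v_j=x_j/(4t)$ and the Gram--Schmidt basis $(u_j)$. Since $\ip{u_j}{x_j}\ge\alpha$, we get $r^2\ge\alpha^2/(16t)$.

Now suppose that $t^{2-2/p}>16r^2$. The diagonal entries of $(X^\top X)^{-1}$ are at most $\alpha^{-2}$, so at least $2t$ singular values of $X$ are at least $\alpha/\sqrt2$. As $K\supseteq XB_1\supseteq(4t)^{-1/2}XB_2$, Lemma~\ref{lem:ball} applies with $\rho^2=\alpha^2/(8t)$. The first term of its minimum exceeds $r^2$, so $r^2\ge\alpha^2/(32t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pca}]
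Take the least $t$ allowed in Lemma~\ref{lem:width}, and apply Lemma~\ref{lem:lowrank} to its projection. The scheme $Y_x=T(x+\eta_w)$ shows that
\begin{equation}\label{eq:pca}
\PCA(K)\le Cr^2\Big(1+\min\big\{(r^2)^{p/(2p-2)},\ \diam_p(K)\big\}\Big).
\end{equation}
Since $1+p/(2p-2)=1/\beta$, this proves the first bound and the diameter bound. If $r^2\le d^{2-2/p-\beta}$, then $(r^2)^{p/(2p-2)}\le d^\beta$, and \eqref{eq:pca} gives $\PCA(K)\le Cd^\beta r^2$. Otherwise, take $T=I$ and $w_i=d^{2/p-1}$. This gives $\PCA(K)\le4d^{2-2/p}\le4d^\beta r^2$.
\end{proof}

\subsection{Analysis of Theorem \ref{thm:gauss}}

In this subsection $p=\infty$. Let $\lambda=\ln(4d)$, let $t$ be the power of two in $[8d^{1/3}\lambda,16d^{1/3}\lambda)$, and set
\[
R^2=4tr^2,\qquad k=d\lambda^2/t,\qquad L^2=d\lambda,\qquad K_0=K\cap LB_\infty .
\]
Note that $k\ge1/16$. We begin by rotating a cube so that its edges become flat.

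\begin{lemma}\label{lem:rotate}
Let $m$ be a power of two, and let every row of $A\in\R^{d\times m}$ have squared Euclidean norm at most $m/(8\ln(4dm))$. Suppose that for every orthogonal matrix $U$, we have $AU\theta\in K$ for at least $3/4$ of all $\theta\in\{\pm1\}^m$. Then $\|A\|_*^2\le4mr^2$.
\end{lemma}
\begin{proof}
Let $U$ be a Hadamard matrix scaled by $m^{-1/2}$, with its rows multiplied by independent random signs. By Hoeffding's inequality, each entry of $AU$ exceeds $1/2$ in absolute value with probability at most $1/(2dm)$. So for some choice of signs no entry does. Apply Lemma~\ref{lem:cube} to $V=AU$.
\end{proof}

We use two classical facts about a standard Gaussian vector $g\in\R^d$.
\begin{itemize}
\item \emph{Pisier's inequality} \citep[Theorem 2.5]{pisier}. Let $f$ be a measurable map from $\R^d$ into the unit ball of a normed space of dimension at most $d$. Then its linear part satisfies $\E\big\|\sum_jg_j\E[g_jf(g)]\big\|\le C\ln(4d)$.
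\item \emph{Sudakov's inequality} \citep[Section 7.4]{vershynin}. A compact set $S\subset\R^d$ has a Euclidean $R$-net of size at most $\exp(C\omega^2/R^2)$, where $\omega=\E\max_{z\in S}\ip{g}{z}$.
\end{itemize}

\begin{lemma}\label{lem:net}
The set $K_0$ has a Euclidean $R$-net of size at most $e^{Ck}$.
\end{lemma}
\begin{proof}
Let $f(g)\in K_0$ maximize $\ip{g}{\cdot}$, and let $A=\E[f(g)g^\top]$. Then $\tr A=\omega$, the Gaussian width of $K_0$. By Bessel's inequality, row $i$ of $A$ has squared norm at most $\E f_i(g)^2\le L^2$. Pad $A$ with zero columns until their total number $m\in[d,2d)$ is a power of two. We have $\|A\|_*\ge\omega$.

Let $\|\cdot\|_K$ be the norm on the span of $K$ with unit ball $K$, and let $g'\in\R^m$ be standard Gaussian. For orthogonal $U$ and uniform signs $\theta$, Jensen's inequality, rotation invariance and Pisier's inequality give
\[
\E\|AU\theta\|_K\le\sqrt{\pi/2}\,\E\|Ag'\|_K\le C\lambda .
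\]
By Markov's inequality and $\ln(4dm)\le2\lambda$, the matrix $A/(C'\lambda)$ satisfies both hypotheses of Lemma~\ref{lem:rotate} for a large constant $C'$. Hence $\omega^2\le8C'^2d\lambda^2r^2=2C'^2kR^2$. Sudakov's inequality completes the proof.
\end{proof}

Next we choose the pixel variances.

\begin{lemma}\label{lem:weights}
There are $w\in\cW$ and an orthogonal projection $P$ of rank less than $t$ such that every $z\in K_0$ with $\|z\|_w^2\le k$ has $\|(I-P)z\|_2\le R$.
\end{lemma}
\begin{proof}
Suppose not. We select $x_1,\dots,x_t\in K_0$ in turn. Before step $j$, let
\[
\ell_i=\sum_{h<j}x_h(i)^2,\qquad\Phi=\sum_ie^{\ell_i/L^2},\qquad w_i=e^{\ell_i/L^2}/\Phi .
\]
By assumption, some $x_j\in K_0$ has $\|x_j\|_w^2\le k$ and lies at distance more than $R$ from the span of its predecessors.

We have $x_j(i)^2\le L^2$, and $e^y\le1+2y$ on $[0,1]$. So each step multiplies $\Phi$ by at most $1+2k/L^2$. Initially $\Phi=d$. After $t$ steps, every pixel therefore has
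\[
\ell_i\le L^2\ln d+2tk\le3d\lambda^2 .
\]

Let $A$ have columns $x_j/t$. Its rows have squared norm at most $3d\lambda^2/t^2$. This is at most $t/(8\ln(4dt))$, because $t^3\ge512d\lambda^3$ and $\ln(4dt)\le5\lambda$. For orthogonal $U$ and any signs $\theta$ we have $\|U\theta\|_1\le t$, so $AU\theta\in K$. Lemma~\ref{lem:rotate} gives $\|A\|_*\le R$. But $\|A\|_*$ is at least the sum of the Gram--Schmidt lengths of the columns of $A$, and that sum exceeds $R$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Take $w^{(1)}$ and $P$ from Lemma~\ref{lem:weights}. Take $w^{(2)}$ and $T$ from Lemma~\ref{lem:lowrank} for this $P$. Set $w_i=(w^{(1)}_i+w^{(2)}_i+1/d)/3$, and use the code $y=x+\eta$ with $\eta=\eta_w$. Its variances are at most three times those of $\eta_{w^{(2)}}$, so
\begin{equation}\label{eq:top}
\E\|Ty-Px\|_2^2\le CR^2\qquad(x\in K).
\end{equation}
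It remains to estimate $(I-P)x$.

Let $\mathcal F$ consist of the unit vectors $(I-P)z'/\|(I-P)z'\|_2$, where $z'$ ranges over the net of Lemma~\ref{lem:net} and $(I-P)z'\ne0$. Let $\mathcal E=\{z:\|z\|_w^2\le k/3\}$. By Lemma~\ref{lem:weights}, each $f\in\mathcal F$ satisfies $\ip{f}{z}\le R$ on $K_0\cap\mathcal E$. Since $0$ is interior to $\mathcal E$, the support function of $K_0\cap\mathcal E$ is the infimal convolution of the two support functions, and the infimum is attained. So there is a vector $a_f$ with
\begin{equation}\label{eq:split}
\max_{z\in K_0}\ip{f-a_f}{z}\le R\qquad\text{and}\qquad\max_{z\in\mathcal E}\ip{a_f}{z}\le R .
\end{equation}
The second inequality says that $\operatorname{Var}\ip{a_f}{\eta}\le12R^2/k$. Also $\operatorname{Var}\eta_i\le12L^2/\lambda$. Define the norm
\[
N(u)=\max\Big\{\frac{\|u\|_\infty}{L},\ \max_{f\in\mathcal F}\frac{|\ip{a_f}{u}|}{R}\Big\}.
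\]
The largest square among $n$ centered Gaussians of variance at most $1$ has expectation at most $C\ln(2n)$. Since $|\mathcal F|\le e^{Ck}$, it follows that $\E N(\eta)^2\le C$.

Let $\hat x\in K$ be a measurable minimizer of $N(y-\hat x)$. Then $N(\hat x-x)\le2N(\eta)$, so
\[
z=\frac{\hat x-x}{2\max\{1,N(\eta)\}}
\]
lies in $K$ and has $N(z)\le1$. Thus $z\in K_0$, and \eqref{eq:split} gives $\ip{f}{z}\le2R$ for all $f\in\mathcal F$. Let $z'$ be a net point within distance $R$ of $z$. Either $(I-P)z'=0$, or the corresponding $f$ gives $\|(I-P)z'\|_2=\ip{f}{z'}\le3R$. In both cases $\|(I-P)z\|_2\le4R$. Therefore
\[
\E\|(I-P)(\hat x-x)\|_2^2\le64R^2\,\E\max\{1,N(\eta)^2\}\le CR^2 .
\]
With \eqref{eq:top}, the decoder $Ty+(I-P)\hat x$ has noise magnitude at most $CR^2\le C'd^{1/3}\lambda r^2$.
\end{proof}

\section{Tightness of the Lower Bounds}

In this section we prove Theorem~\ref{thm:tight}, keeping the units of Section 3.

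\subsection{A thresholding encoder}

The following lemma also holds for $p=2$, with $\beta=1/2$.

\begin{lemma}\label{lem:encoder}
For every $a>0$ we have $\OPT(aB_1)\le40a^{2\beta}$. The scheme is stable at all $x\in\R^d$.
\end{lemma}
\begin{proof}
Let $\tau=20a^{2\beta-1}$ and $\vartheta(y)=\frac\pi2\min\{1,(|y|/\tau-1)_+\}$. Given $x$, let $y$ be its Euclidean projection onto $aB_1$. Independently for each pixel, output a sample of $\mathcal N(y_i,\tau^2)$ with probability $\sin^2\vartheta(y_i)$, and output $0$ otherwise. The decoder is the identity.

For $x\in aB_1$, the error in pixel $i$ is $\tau^2\sin^2\vartheta(x_i)+x_i^2\cos^2\vartheta(x_i)\le2\tau|x_i|$. The total is at most $2\tau a=40a^{2\beta}$.

We now check stability. The projection is continuous and piecewise affine. Inside the ball its derivative is $I$. Outside, on a piece with support $J$ and sign vector $\theta\in\{\pm1\}^J$, its derivative is $I_J-\theta\theta^\top/|J|$. So the projection is $2$-Lipschitz in $\ell_p$. If $\|v\|_p\le\epsilon$, the projections $y,y'$ of $x,x+v$ therefore satisfy $\|y-y'\|_p\le8\delta$.

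The Hellinger affinity $\int\sqrt{dQ\,dQ'}$ of the two output laws $Q,Q'$ in pixel $i$ is
\[
\cos\vartheta(y_i)\cos\vartheta(y_i')+\sin\vartheta(y_i)\sin\vartheta(y_i')\,e^{-(y_i-y_i')^2/(8\tau^2)}
\ \ge\ 1-\frac{\pi^2+1}{8}\cdot\frac{(y_i-y_i')^2}{\tau^2}.
\]
It equals $1$ outside $S=\{i:\max(|y_i|,|y_i'|)>\tau\}$, and $|S|\le2a/\tau$. Affinities multiply over pixels, and $\tv^2\le2(1-\text{affinity})$. By H\"older's inequality,
\[
\tv(\cD_x,\cD_{x+v})^2\le\frac3{\tau^2}\sum_{i\in S}(y_i-y_i')^2\le\frac3{\tau^2}\Big(\frac{2a}\tau\Big)^{1-2/p}64\delta^2\le\delta^2 .
\]
The last step uses $\tau^{3-2/p}\ge400a^{1-2/p}$.
\end{proof}

\subsection{Linear and ellipsoidal schemes}

\begin{lemma}\label{lem:pcalower}
If $U$ is orthogonal and $K=aUB_1$, then $\PCA(K)\ge c\min\{a^2,d^{2-2/p}\}$.
\end{lemma}
\begin{proof}
Absorbing the decoder, write $Y_x=Tx+\eta$. The average error over the $2d$ vertices of $K$ is $a^2\|T-I\|_F^2/d+\E\|\eta\|_2^2$. So we may assume $\|T-I\|_F^2\le d/16$.

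By translation invariance, the laws of $\eta$ and $\eta+Tv$ are within total variation $1/2$ whenever $\|v\|_p\le1$. As in \eqref{eq:two}, this gives $\E\ip{u}{\eta}^2\ge\ip{u}{Tv}^2/8$. Following \citet[Corollary 3.6]{blum}, take $b\ge d/2$ orthonormal Hadamard vectors $u_j$ with $\|u_j\|_p=b^{1/p-1/2}$. Then
\[
\E\|\eta\|_2^2\ge\frac{b^{1-2/p}}8\sum_j\ip{u_j}{Tu_j}^2\ge\frac{b^{1-2/p}}8\big(\sqrt b-\|T-I\|_F\big)^2\ge\frac{b^{2-2/p}}{32}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:addlower}
Let $d\ge2500$, $n=\lfloor\sqrt d/50\rfloor$ and $a=nd^{-1/p}$. Then $\ELL(aB_1)\ge a^2/8$ and $\ADD(aB_1)\ge a^2/5$.
\end{lemma}
\begin{proof}
\emph{Ellipsoids.} Suppose that $\{v:v^\top Qv\le\epsilon^2\}$ contains $\epsilon B_p$. Averaging over the corners $\epsilon d^{-1/p}\{\pm1\}^d$ gives $\tr Q\le d^{2/p}$. So some $Q_{ii}\le d^{2/p-1}$, and $\epsilon ae_i$ lies in the ellipsoid. Taking $m_0$ such steps gives $\tv(\cD_0,\cD_{ae_i})\le1/2$. The argument for \eqref{eq:two} then gives error at least $a^2/8$ at one of these two images.

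\emph{Additive noise.} For $v\in\mathbb Z^d$, let $\psi_v$ be the square root of the density of the code of $d^{-1/p}v$. Densities are taken with respect to a measure $\nu$ that dominates these countably many laws. Since the noise is additive, $\ip{\psi_v}{\psi_{v'}}$ depends only on $v-v'$. By Herglotz's theorem on positive definite functions, it equals $\int e^{\mathrm i\ip{\xi}{v-v'}}d\mu(\xi)$ for a probability measure $\mu$ on the torus $[-\pi,\pi)^d$. The characters span a dense subspace of $L^2(\mu)$. So $e^{\mathrm i\ip{\xi}{v}}\mapsto\psi_v$ extends to an isometry from $L^2(\mu)$ into $L^2(\nu)$.

Affinity is at least $1-\tv$, so $\ip{\psi_v}{\psi_0}\ge1/2$ for $v\in\{-1,0,1\}^d$. Average over independent coordinates $v_i$ with probabilities $\frac14,\frac12,\frac14$. This gives
\[
\frac12\le\int\prod_i\cos^2(\xi_i/2)\,d\mu\le\int e^{-\|\xi\|_2^2/4}\,d\mu .
\]
Hence $\Omega=\{\|\xi\|_2^2\le12\}$ has $\mu(\Omega^c)\le1/(2-2e^{-3})\le0.53$. Let $\chi\in L^2(\nu)$ be the image of $\mathbf 1_\Omega$. Then $\|\chi\|\le1$, and
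\[
\frac1d\sum_j\|\psi_{ne_j}-\chi\|^2\le\mu(\Omega^c)+\frac{n^2}d\int_\Omega\|\xi\|_2^2\,d\mu\le0.54 .
\]

Let $S_j$ be the set of codes that are decoded to distance less than $a/\sqrt2$ from $ae_j$. These sets are disjoint, so $\sum_j\|\mathbf 1_{S_j}\chi\|^2\le1$. By the triangle inequality,
\[
\frac1d\sum_j\cD_{ae_j}(S_j)=\frac1d\sum_j\|\mathbf 1_{S_j}\psi_{ne_j}\|^2\le\big(d^{-1/2}+\sqrt{0.54}\big)^2\le0.6 .
\]
So some image $ae_j$ has error at least $0.4\cdot a^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
For (a), Lemmas~\ref{lem:encoder} and~\ref{lem:pcalower} give $\OPT(aB_1)\le40a^{2\beta}$ and $\PCA(aB_1)\ge ca^2$ on the stated range. At the largest radius, $a^{2-2\beta}\ge d^\beta$.

For (b), the claim is trivial when $d<2500$. Otherwise, Lemmas~\ref{lem:encoder} and~\ref{lem:addlower} give a ratio of at least $ca^{2-2\beta}$ with $a\ge d^{1/2-1/p}/100$. This is at least $c'd^{(p-2)/(3p-2)}$.

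For (c), let $H$ be a $d\times d$ Hadamard matrix with entries $\pm1$, and let $K=sHB_1$. Then $\diam_\infty(K)=2s\le s\sigma$. The map $x\mapsto H^\top x/d$ sends $K$ to $sB_1$ and sends $\epsilon B_\infty$ into $\epsilon B_2$. Apply Lemma~\ref{lem:encoder} with $p=2$ and multiply the output by $H$. This gives $\OPT(K)\le40sd$. Lemma~\ref{lem:pcalower} with $a=s\sqrt d$ gives $\PCA(K)\ge cs^2d$.
\end{proof}

\section{Conclusions}

On symmetric convex image classes, auto-encoders do circumvent the hardness of $\ell_\infty$ smoothing, by a limited amount. Their largest gain is $\Theta(d^{2/3})$ over linear schemes. It is $\widetilde\Theta(d^{1/3})$ over denoised additive noise, and the same over schemes that certify an enclosing ellipsoid. If the pixel range, radius and score gap are fixed, the gain stays bounded as the resolution grows.

Like \eqref{eq:blum}, these results concern noise magnitude and not the accuracy of a particular classifier. The scheme in Theorem~\ref{thm:gauss} is not claimed to be efficient, and we do not know whether its logarithm is needed. For $2<p<\infty$, we leave open whether the exponent $(p-2)/(3p-2)$ in Theorem~\ref{thm:tight}(b) is the exact price of passing to an ellipsoid.

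\begin{thebibliography}{99}\small
\bibitem[Arora et al.(2012)]{ahk} S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 2012.
\bibitem[Assouad(1983)]{assouad} P. Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris}, 1983.
\bibitem[Awasthi et al.(2020)]{awasthi} P. Awasthi, H. Jain, A. S. Rawat, and A. Vijayaraghavan. Adversarial robustness via robust low rank representations. \emph{NeurIPS}, 2020.
\bibitem[Blum et al.(2020)]{blum} A. Blum, T. Dick, N. Manoj, and H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. arXiv:2002.03517, 2020.
\bibitem[Cohen et al.(2019)]{cohen} J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. \emph{ICML}, 2019.
\bibitem[Donoho et al.(1990)]{dlm} D. Donoho, R. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Annals of Statistics}, 1990.
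\bibitem[Juditsky and Nemirovski(2018)]{jn} A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. arXiv:1803.06446, 2018.
\bibitem[Kiefer(1974)]{kiefer} J. Kiefer. General equivalence theory for optimum designs (approximate theory). \emph{Annals of Statistics}, 1974.
\bibitem[Korolova et al.(2009)]{korolova} A. Korolova, K. Kenthapadi, N. Mishra, and A. Ntoulas. Releasing search queries and clicks privately. \emph{WWW}, 2009.
\bibitem[Kumar et al.(2020)]{kumar} A. Kumar, A. Levine, T. Goldstein, and S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. \emph{ICML}, 2020.
\bibitem[Lecuyer et al.(2019)]{lecuyer} M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana. Certified robustness to adversarial examples with differential privacy. \emph{IEEE S\&P}, 2019.
\bibitem[Nikolov et al.(2013)]{ntz} A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. \emph{STOC}, 2013.
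\bibitem[Nikolov and Tang(2023)]{nt} A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.
\bibitem[Pfrommer et al.(2023)]{pfrommer} S. Pfrommer, B. G. Anderson, and S. Sojoudi. Projected randomized smoothing for certified adversarial robustness. \emph{TMLR}, 2023.
\bibitem[Pinkus(1985)]{pinkus} A. Pinkus. \emph{$n$-Widths in Approximation Theory}. Springer, 1985.
\bibitem[Pisier(1989)]{pisier} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem[Salman et al.(2020)]{salman} H. Salman, M. Sun, G. Yang, A. Kapoor, and J. Z. Kolter. Denoised smoothing: a provable defense for pretrained classifiers. \emph{NeurIPS}, 2020.
\bibitem[S\'uken\'ik et al.(2022)]{sukenik} P. S\'uken\'ik, A. Kuvshinov, and S. G\"unnemann. Intriguing properties of input-dependent randomized smoothing. \emph{ICML}, 2022.
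\bibitem[Vershynin(2018)]{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Yang et al.(2020)]{yang} G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li. Randomized smoothing of all shapes and sizes. \emph{ICML}, 2020.
\bibitem[Zeng et al.(2021)]{zeng} H. Zeng, J. Su, and F. Huang. Certified defense via latent space randomized smoothing with orthogonal encoders. arXiv preprint, 2021.
\end{thebibliography}

\end{document}
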